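\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\lsh}{\textsc{QueryLSH}}

\title{A one-pass attack on Locality-Sensitive Hashing in Hamming space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kapralov, Makarov and Sohler showed that an adaptive adversary can quickly find a false negative of locality-sensitive hashing in Hamming space, provided that the dataset has an isolated point. We give a short proof of their theorem in its entire parameter range. Our adversary flips a fixed prefix of the coordinates of the isolated point and then makes one pass over the prefix, undoing every block of flips that it can do without. The analysis applies Markov's inequality twice to a single bound on the expected number of collisions. The same bound also proves the guarantee for the original algorithms.
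\end{abstract}

\section{Introduction}

Locality-sensitive hashing (LSH), due to Indyk and Motwani~\cite{IM98}, is a standard tool for near neighbor search in high dimensions. If some data point is within distance $r$ of a query, LSH should report a data point within distance $cr$. Multiplying the number of hash functions by $\lambda$ brings the probability of failure on a fixed query down to $\delta=e^{-\Theta(\lambda)}$. This guarantee does not cover queries that depend on earlier answers. Kapralov, Makarov and Sohler~\cite{KMS24} proved that $O(\lambda\log(cr))$ such queries suffice to cause a failure near an isolated data point, with probability at least $1/4-1/n$ on a dataset of size $n$.

Their proof fixes the hash functions and takes probabilities over random query points. It must therefore first show that every hash function reads many distinct coordinates, which takes a domination argument and a Chernoff bound. It then estimates collisions separately for near and for far points, comparing sampling with and without replacement each time. Finally it follows a random walk in which each step calls a binary search.

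In this paper we fix the points and take probabilities over the hash functions. The collision probability then has an exact formula, and a single inequality covers all distances. Adaptivity causes no difficulty, because the success of our adversary is guaranteed by the numbers of collisions at just two points, both chosen in advance.

\textbf{Our results.} We prove the main theorem of~\cite{KMS24} in the following form.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
For all parameters allowed in~\cite{KMS24}, a deterministic adversary that knows an isolated data point $z$ finds, with probability at least $2/3$, a point within distance $r$ of $z$ on which LSH returns nothing. It makes $O(\lambda\log(2\lambda))$ queries, which is $O(\log(cr)\cdot\log(1/\delta))$.
\end{theorem}

The proof consists of Lemmas~\ref{lem:coll}--\ref{lem:pass} and the computation that follows them, and it uses no result of~\cite{KMS24}. Since the formal statement in~\cite{KMS24} refers to two particular randomized algorithms, Section~\ref{sec:walk} proves it for those algorithms as well. Appendix~\ref{app:opt}, on which nothing else depends, lowers the number of queries to the optimal $O(\lambda)$.

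\section{Related Work}

\textbf{Attacks on LSH.}
The closest work is~\cite{KMS24}, and we know of no other proof of its theorem. From it we take the model, the use of an isolated point, and the underlying insight: slightly inside radius $r$ only $O(\lambda)$ hash functions still collide with $z$, and a farther point without collisions helps to eliminate them. Our collision bound is the usual calculation of~\cite{IM98}, carried out at an arbitrary distance.

\textbf{Greedy deletion.}
Shrinking a set for as long as an oracle confirms a monotone property is a classical idea. It is used to learn monotone DNF formulas~\cite{Val84,Ang88}, and delta debugging deletes whole blocks at a time~\cite{ZH02}. Up to complementation, our queries are the edge-detecting queries used to learn a hidden hypergraph~\cite{AC06}.

\textbf{Robust near neighbor search.}
Feng et al.~\cite{FFL25} and Andoni et al.~\cite{AHKO26} discuss the attack of~\cite{KMS24} and design data structures that withstand adaptive queries. Our results concern only the classical construction.

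\section{Preliminaries}

We write $[m]=\{1,\dots,m\}$, with $[0]=\emptyset$, and $\dist$ for the Hamming distance. For $z\in\{0,1\}^d$ and $S\subseteq[d]$, the point $z^S$ is obtained from $z$ by flipping the coordinates in $S$. Thus $\dist(z,z^S)=|S|$.

\textbf{The LSH data structure.}
Let $P$ be a dataset of $n$ points in $\{0,1\}^d$, and let $0<r<cr<d$ and $\lambda>0$. Put $p_1=1-r/d$, $p_2=1-cr/d$ and
\[
\rho=\frac{\ln(1/p_1)}{\ln(1/p_2)},\qquad
\kappa=\frac{\ln n}{\ln(1/p_2)},\qquad
k=\lceil\kappa\rceil,\qquad
L=\lceil\lambda n^\rho\rceil .
\]
Note that $n^\rho=p_1^{-\kappa}$. The data structure draws $L$ independent hash functions. Each one projects a point onto $k$ coordinates chosen independently and uniformly from $[d]$. The set of these coordinates is its \textbf{support}. The call $\lsh(q)$ returns an arbitrary $p\in P$ that satisfies $\dist(p,q)\le cr$ and collides with $q$ under some hash function, or $\bot$ if there is no such $p$. The query $q$ is a \textbf{false negative} if the answer is $\bot$ although some data point is within distance $r$ of $q$. In $O(\cdot)$ bounds we take $\lambda\ge1$; the explicit bounds hold for all $\lambda>0$.

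\textbf{The adversary.}
The adversary knows $P$ and the parameters, and has access to the hash functions only through $\lsh$. It is given a point $z\in P$ that is \textbf{isolated}, meaning that all data points different from $z$ are at distance at least $2cr$ from it. We assume throughout that
\begin{equation}\label{eq:params}
n>e,\qquad r\le\frac{d}{28\ln n},\qquad
\lambda\le\frac1{8e^2}\min\Big\{\frac r{\ln n},\,n^{1/8}\Big\}-1,\qquad
1+\frac{80+16\ln(\lambda+1)}{\ln n}\le c\le\ln n .
\end{equation}
These are the hypotheses of~\cite[Theorem~4.6]{KMS24}, except that we do not need its condition $r\ge28\ln^3n$.

\section{Adversarial Algorithm}

For $S\subseteq[d]$, let $N(S)$ be the number of hash functions whose support is disjoint from $S$. These are exactly the functions under which $z^S$ collides with $z$. If $|S|<cr$, then $z$ is the only data point within distance $cr$ of $z^S$. Hence
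\begin{equation}\label{eq:oracle}
\text{for $|S|<cr$,}\qquad
\lsh(z^S)=\begin{cases}\bot&\text{if }N(S)=0,\\ z&\text{if }N(S)>0.\end{cases}
\end{equation}
The task is thus to find a set $S$ with $|S|\le r$ and $N(S)=0$. We use two parameters,
\[
T=8e^2(\lambda+1)\qquad\text{and}\qquad s=(d-r)/\kappa .
\]

\textbf{Algorithm outline.}
Algorithm~\ref{alg:pass} takes $a$ somewhat below $r$ and $b$ somewhat above $r$. Typically $[b]$ meets all supports, and $[a]$ meets all but $O(\lambda)$ of them. Starting from $[b]$, the algorithm tries once to delete each block of coordinates between $a$ and $b$. Every block that it must keep is needed by its own hash function, whose support misses $[a]$. So few blocks are kept, and they fit into the gap between $a$ and $r$.

\begin{algorithm}[ht]
\caption{One-pass attack from an isolated point $z$.}\label{alg:pass}
\begin{algorithmic}[1]
\STATE $a\gets\lfloor r-s/2\rfloor$, \quad $b\gets\lceil r+s\ln T\rceil$, \quad $S\gets[b]$
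\STATE Cut $\{a+1,\dots,b\}$ into intervals (\emph{blocks}) of length $w=\lceil s/T\rceil$, the last possibly shorter
\FOR{each block $I$, from right to left}
  \IF{$\lsh(z^{S\setminus I})=\bot$}
    \STATE $S\gets S\setminus I$
  \ENDIF
\ENDFOR
\RETURN $z^S$
\end{algorithmic}
\end{algorithm}

The first lemma is all that we need to know about the distribution of the hash functions.

\begin{lemma}[Expected collisions]\label{lem:coll}
Every fixed $S\subseteq[d]$ satisfies $\E[N(S)]\le(\lambda+1)\,e^{(r-|S|)/s}$.
\end{lemma}
\begin{proof}
Using $L\le(\lambda+1)p_1^{-\kappa}$ and $k\ge\kappa$, and then $1+x\le e^x$, we get
\[
\E[N(S)]=L\Big(1-\frac{|S|}d\Big)^k
\le(\lambda+1)\Big(1+\frac{r-|S|}{d-r}\Big)^{\kappa}
\le(\lambda+1)\,e^{(r-|S|)/s}.\qedhere
\]
\end{proof}

The second lemma restates the assumptions~\eqref{eq:params} in terms of $s$ and $T$.

\begin{lemma}[Bounds on $s$]\label{lem:s}
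We have $T/2\le s\le2r$ and $r+2s\ln T<cr$.
\end{lemma}
\begin{proof}
Since $r<cr\le d/2$, we have $d/2\le d-r\le d$ and $cr/d\le\ln(1/p_2)\le2cr/d$. Therefore
$\frac{cr}{2\ln n}\le s\le\frac{2cr}{\ln n}$. The first claim follows because $T\le r/\ln n$ and $1<c\le\ln n$.
Next, \eqref{eq:params} gives $\ln n\ge8\ln T$ and, as $8e^2<e^5$, also $(c-1)\ln n\ge16\ln T$. So
\[
2s\ln T\le4r\Big(\frac{(c-1)\ln T}{\ln n}+\frac{\ln T}{\ln n}\Big)
\le4r\Big(\frac{c-1}8+\frac{c-1}{16}\Big)<cr-r.\qedhere
\]
\end{proof}

In particular $s\ge T/2>2$, and the integers in Algorithm~\ref{alg:pass} satisfy
\begin{equation}\label{eq:abw}
a\ge\max\{0,\,r-s\},\qquad b\le r+2s\ln T<cr,\qquad w\le1+s/T\le3s/T .
\end{equation}

\subsection{Analysis of the algorithm}

The analysis of the loop is deterministic and does not depend on the lengths of the blocks.

\begin{lemma}[Kept blocks]\label{lem:pass}
Suppose that $N([b])=0$. Then the final set satisfies $N(S)=0$, and every block that is kept contains the smallest element of some support.
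\end{lemma}
\begin{proof}
As $b<cr$, \eqref{eq:oracle} applies to every query, so $N(S)=0$ holds throughout. If $I$ is kept, then at the time of its test some support meets $S$ but not $S\setminus I$. At that time all coordinates to the left of $I$ are still in $S$. So this support meets $I$ and has no element to the left of $I$.
\end{proof}

\begin{theorem}\label{thm:main}
Assume~\eqref{eq:params} and let $z\in P$ be isolated. With probability at least $2/3$ over the hash functions, Algorithm~\ref{alg:pass} returns a point $q$ with $\dist(q,z)\le r$ and $\lsh(q)=\bot$. It makes at most $\lceil3T\ln T\rceil=O(\lambda\log(cr))$ queries.
\end{theorem}
\begin{proof}
There is one query per block. By~\eqref{eq:abw}, $b-a\le3s\ln T$, so there are at most $\lceil3T\ln T\rceil$ blocks. This is $O(\lambda\log(cr))$ because $T\le r$.

Lemma~\ref{lem:coll} gives $\E[N([b])]\le(\lambda+1)/T$ and $\E[N([a])]\le e(\lambda+1)$. By Markov's inequality,
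\[
\Pr\big[N([b])\ge1\big]+\Pr\big[w\,N([a])>s/2\big]
\le\frac{\lambda+1}T+\frac{(3s/T)\,e(\lambda+1)}{s/2}
=\frac1{8e^2}+\frac3{4e}<\frac13 .
\]
Suppose that neither event occurs. Exactly $N([a])$ hash functions have a support whose smallest element exceeds $a$. So by Lemma~\ref{lem:pass} at most $N([a])$ blocks are kept, and the final set satisfies $N(S)=0$ and
\[
|S|\le a+w\,N([a])\le a+s/2\le r .
\]
By~\eqref{eq:oracle}, $\lsh(z^S)=\bot$.
\end{proof}

\subsection{The original adversarial walks}\label{sec:walk}

In our notation, and with distances rounded down, Algorithms~2 and~3 of~\cite{KMS24} work as follows. Let $t=2e^2(\lambda+1)=T/4$. Start with $S=A$, where $A$ is a uniformly random set of size $\lfloor r-t\rfloor$. While $\lsh(z^S)=z$, perform this round:
\begin{enumerate}
\item Draw a uniformly random $B\supseteq S$ of size $\lfloor cr\rfloor$. Give up if $|S|\ge r$ or $\lsh(z^B)=z$.
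\item Find a set $U$ with $S\subseteq U\subseteq B$ and a coordinate $j\in B\setminus U$ such that $\lsh(z^U)=z$ and $\lsh(z^{U\cup\{j\}})\ne z$. Add $j$ to $S$.
\end{enumerate}
The output is $z^S$. The first algorithm reveals $B$ one coordinate at a time and uses $O(cr)$ queries per round. The second uses binary search and $O(\log(cr))$ queries per round.

\begin{theorem}\label{thm:walk}
Assume~\eqref{eq:params} and let $z\in P$ be isolated. With probability at least $4/5$, either walk stops after at most $t$ rounds with a false negative within distance $r$ of $z$. The walks make $O(\lambda\, cr)$ and $O(\lambda\log(cr))$ queries, respectively.
\end{theorem}
\begin{proof}
The test $|S|\ge r$ allows only $O(t)$ rounds, which gives the query bounds. In round $i$, generate $B$ by adding coordinates to $S$ according to a fresh uniformly random ordering $\pi_i$ of $[d]$, skipping those already present. For $1\le i\le t$, let $B_i$ be the set of size $\lfloor cr\rfloor-(i-1)$ obtained in the same way from $A$ and $\pi_i$. In round $i$ we have $|S\setminus A|=i-1$, and so $B\supseteq B_i$.

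The sets $A$ and $B_i$ are independent of the hash functions. By Lemma~\ref{lem:s} we have $t+1\le s$, hence $|A|\ge r-s$ and $|B_i|\ge cr-t\ge r-s+2s\ln T$. Lemma~\ref{lem:coll} and Markov's inequality give
\[
\Pr[N(A)>t]+\sum_{1\le i\le t}\Pr[N(B_i)\ge1]
\le\frac{e(\lambda+1)}t+t\cdot\frac{e(\lambda+1)}{T^2}
=\frac1{2e}+\frac1{32e}<\frac15 .
\]
Suppose that none of these events occurs, and consider a round $i\le t$. Then $|S|<r$ and $N(B)=0$, so the walk does not give up. We have $N(U)>0$. We also have $N(U\cup\{j\})=0$, either because $U\cup\{j\}=B$ or by~\eqref{eq:oracle}. Thus $j$ lies in a support that misses $S$, and the round decreases $N(S)$. After at most $N(A)\le t$ rounds, $N(S)=0$ and $|S|\le r$.
\end{proof}

\section{Discussion}

Averaging over the hash functions is what removes the bounds on support sizes and merges the near and far estimates into Lemma~\ref{lem:coll}. Deleting blocks is what removes the random walk and the binary search: the gap between $a$ and $r$ has room for a whole block per remaining hash function, so the adversary never has to locate an individual coordinate of a support. As in~\cite{KMS24}, the guarantee requires an isolated point. Isolation enters only through~\eqref{eq:oracle}.

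\appendix

\section{The optimal number of queries}\label{app:opt}

Blocks far to the right are rarely kept, so they can be longer. This saves the logarithmic factor.

\begin{theorem}[Growing blocks]
With a different partition of $\{a+1,\dots,b\}$ into blocks, Theorem~\ref{thm:main} holds with at most $16T+\lceil3\ln T\rceil=O(\lambda)$ queries.
\end{theorem}
\begin{proof}
Put $a_i=a+i\lceil s\rceil$, and let $i\ge0$ range over the at most $\lceil3\ln T\rceil$ indices with $a_i<b$. Cut $J_i=\{a_i+1,\dots,a_{i+1}\}\cap[b]$ into blocks of length $\lceil2^is/(4T)\rceil$, the last possibly shorter. Since $|J_i|\le2s$, this yields at most $1+8T/2^i$ blocks. Summing over $i$ gives the query bound.

If $N([b])=0$, then by Lemma~\ref{lem:pass} at most $N([a])$ blocks are kept in total, and at most $N([a_i])$ of them lie in $J_i$. Their total length is therefore at most
\[
W=N([a])+\sum_i\frac{2^is}{4T}\,N([a_i]).
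\]
Lemma~\ref{lem:coll} gives $\E[N([a_i])]\le(\lambda+1)e^{1-i}$, and $\sum_{i\ge0}(2/e)^i<4$. Hence
\[
\E[W]\le(1+s/T)\,e(\lambda+1)\le(3s/T)\,e(\lambda+1).
\]
The proof of Theorem~\ref{thm:main} now applies with $W$ in place of $w\,N([a])$.
\end{proof}

A matching lower bound follows from the standard union bound over transcripts, as used for example in adaptive data analysis~\cite{DFH15}.

\begin{lemma}[Lower bound]
An adversary that makes at most $Q$ queries, and learns from each only whether the answer is $\bot$, outputs a false negative with probability at most $2^Qe^{-\lambda/2}$.
\end{lemma}
\begin{proof}
Once its coins are fixed, the adversary has at most $2^Q$ possible outputs. A fixed point is a false negative with probability at most $(1-p_1^k)^L\le\exp(-Lp_1^k)$, and $Lp_1^k\ge\lambda p_1^{k-\kappa}\ge\lambda p_1\ge\lambda/2$.
\end{proof}

Constant success probability thus requires $\Omega(\lambda)$ such queries. The restriction on what is learned holds automatically if all queries are at distance less than $cr$ from an isolated point $z$. It holds for arbitrary queries if the dataset consists of $n$ copies of $z$.

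\end{document}
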